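# Bandits with Knapsacks: Simple Regret from Any Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bandits with Knapsacks (BwK), *simple regret* measures how far the expected reward of one round falls below the optimal per-round reward. Sankararaman and Slivkins showed that it is rarely large, provided that the problem admits confidence intervals of small total width. We remove this structural requirement. We take two black boxes: an unconstrained stochastic bandit algorithm with regret $\sqrt{\beta n}$ after $n$ steps, and an online forecaster with total squared error $\rho$. For a fixed number of resources and linear budgets, we build a BwK algorithm whose simple regret exceeds $\varepsilon$ in only $\tilde O\big((\beta+\sqrt{\beta\rho})/\varepsilon^2\big)$ rounds, for all $\varepsilon$ at once. We prove that the rate $\beta+\sqrt{\beta\rho}$ is optimal. The reduction has polynomial overhead, and it extends to concave objectives and convex constraints without Slater's condition.

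## 1 Introduction

We consider bandit problems in which actions consume limited resources. In *Bandits with Knapsacks* (BwK) [4], each pull of an arm yields a random reward and uses up a random amount of each of $d$ resources. Each resource has budget $B$, and the process ends after $T$ rounds or when some budget is exceeded.

Total reward says little about individual rounds. Suppose $B=T/2$, one arm has reward and consumption $1$, and another does nothing. Alternating between them is optimal, yet half of the users receive nothing (cf. [12]). Sankararaman and Slivkins [26] therefore introduced *simple regret* for BwK. It is the amount by which the distribution played in a given round falls short of the optimal per-round reward, the user's "fair share". For $B=\Omega(T)$, they proved that the optimistic algorithm of [2] falls short by $\varepsilon$ in $O(\beta_0/\varepsilon^2)$ rounds. Here $\beta_0$ controls the *confidence sums*, i.e., the total width of the confidence intervals of the chosen arms.

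Their broader aim was to transfer results on structured bandits to BwK. Confidence sums accomplish this only for problems that optimism can solve. They are exponentially large already for simple convex problems (Section 5.3). Moreover, the resulting algorithm solves a linear program with one variable per arm, and [26] leaves a generic efficient implementation open.

We ask whether *any* good bandit algorithm can be made to deliver fair shares under budget constraints. We obtain three results.

**1.** We give a black-box reduction. It uses a *learner*, which has regret $\sqrt{\beta n}$ for each fixed weighting of reward against consumption. It also uses a *forecaster*, which predicts the mean outcomes of the learner's own choices with total squared error $\rho$. For $B=\Omega(T)$, the simple regrets $\Delta_t$ satisfy
$$\sum_{t\le T}\Delta_t^2\;\le\;\mathrm{poly}(d,\log T)\cdot\big(\beta+\sqrt{\beta\rho}\big).$$
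One can take $\rho$ to be of the order of the log-covering number of the model. When $\rho\le\beta$, the bound depends only on the unconstrained regret.

**2.** We prove a lower bound of $\Omega(d\beta+\sqrt{\beta\rho})$. So the dependence on both black boxes is optimal, and a polynomial factor in $d$ is unavoidable. Without a forecaster, $\sum_t\Delta_t$ can be forced to be $\Omega(T^{2/3})$ even when $\beta=O(1)$.

**3.** We apply the reduction in several scenarios. For piecewise-linear convex BwK, it replaces an exponential dependence on the dimension with a polynomial one. Under the confidence-sum assumption of [26], with $d$ fixed, it gives $\Delta_t=\tilde O(\sqrt{\beta_0/t})$ in *every* round.

The main difficulty is that the learner's choices typically overspend or underspend by a constant. Playing them with probability $\varepsilon$ hides the imbalance, but slows learning by a factor of $1/\varepsilon$. We instead cancel the imbalance within the same round, by mixing in arms discovered earlier. When these arms cannot cancel it, the learner's choices enlarge the set of imbalances that we can cancel later. A volume argument bounds how often this happens.

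**Related work.** Worst-case regret for BwK is studied in [4, 2], and logarithmic regret in [13, 26, 20]. Known reductions use adversarial bandit algorithms [17], regression oracles [15, 27], or unconstrained reinforcement learning [22]. Their guarantees are cumulative, so errors in different rounds may cancel. Feng, Ma and Zhu [12] use a BwK algorithm as a black box to meet a fixed reward threshold. Their sharper results assume a bound on $\sum_t\Delta_t$, which they verify for particular algorithms.

Without constraints, a bound on the number of $\varepsilon$-suboptimal rounds for all $\varepsilon$ is called *uniform-PAC* [7]. Such bounds are known [30] under bounded eluder dimension [25], and every-round guarantees are studied in [21]. For constrained MDPs, guarantees without cancellations are known in tabular models [9, 19, 29], in linear models [1], and with optimistic policy evaluation over function classes [8]. Sridharan and Yoo [28] combine regression and online learning oracles to satisfy a constraint in each round, with bounds that depend on the eluder dimension. Hu, Simchi-Levi and Azizan [16] avoid this dimension in contextual bandits with a known safe action. To our knowledge, no prior work obtains the $\varepsilon^{-2}$ rate under constraints from an arbitrary unconstrained learner.

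Our technique draws on several classical ideas. Growing a determinant by adding badly represented vectors underlies barycentric spanners [3] and the simplex-based variant of the ellipsoid method [31]. Our potential is in the spirit of Karmarkar's [18]. The geometric motivation is the relation between caps and Macbeath regions [11]: a suitably chosen cap of a convex body can be shrunk and reflected through a given point without leaving the body. Mixing exploration with a known good distribution is common in constrained bandits, e.g., [23]. The lower bounds use the familiar "combination lock" device.

**Map of the paper.** The reduction and its analysis are in Section 3, and the lower bounds are in Section 4. Section 5 contains the applications. One standard argument is deferred to Appendix A.

## 2 Preliminaries

There are $T\ge3$ rounds and $d\ge2$ resources, the last of which is time. Resources $1,\dots,d-1$ have budget $B$ each, and we write $b=B/T\in(0,1]$. In round $t$, the algorithm chooses a finitely supported distribution $X_t$ over arms and pulls $a_t\sim X_t$. It observes a reward and the consumption of each resource, all in $[0,1]$, and possibly some auxiliary feedback. The observation is an independent sample from an unknown distribution determined by $a_t$.

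A known *null arm* has zero reward and consumes only time. Once a budget is exceeded, the reward of that round is forfeited and all later $X_t$ are set to the null arm.

**Notation.** The mean reward and mean consumptions of arm $a$ are $r(a)$ and $c_j(a)$. We collect them in a vector in which larger is better:
$$u(a)=d^{-1/2}\,\big(r(a),\,1-c_1(a),\dots,1-c_{d-1}(a)\big)\in Q:=[0,d^{-1/2}]^d .$$
The *observed vector* of a pull is defined in the same way from the realized outcome. Coordinates are indexed by $0,\dots,d-1$. Vector norms are Euclidean, so $Q$ has diameter $1$. Functions of arms extend linearly to distributions. The set of arms may be infinite, as long as $\{u(a)\}$ is compact. We put $L=4\ln T$.

**Linear relaxation and simple regret.** Let $\mathrm{LP}(b)=\max\{r(X): c_j(X)\le b\text{ for all }j<d\}$. The best dynamic policy has expected reward $\mathrm{OPT}_{\mathrm{DP}}\le T\cdot\mathrm{LP}(b)$ [4]. We define simple regret as
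$$\Delta_t=\big(\mathrm{LP}(b)-r(X_t)\big)_+ .$$
The definition in [26] uses the benchmark $\mathrm{OPT}_{\mathrm{DP}}/T$, so our upper bounds apply to it. The two benchmarks coincide in our lower bounds.

**The black boxes.** A *learner* takes as input a unit vector $w\ge0$ and a horizon $n\le T$. In each step $s\le n$, it *proposes* a distribution $Y_s$ (possibly a single arm), and receives an arm drawn from $Y_s$ together with its observation. It is a *$\beta$-learner* if, for each $w$ and $n$, with probability at least $1-T^{-4}$,
$$\sum_{s\le n}\Big(\max_a\, w\cdot u(a)-w\cdot u(Y_s)\Big)\le\sqrt{\beta n}.\tag{1}$$
This is an ordinary regret bound for stochastic bandits with rewards in $[0,1]$.

A *forecaster* watches the learner's run. After seeing $Y_s$, it outputs a prediction $\hat u_s\in Q$. It is a *$\rho$-forecaster* if, in each run, with probability at least $1-T^{-4}$,
$$\sum_{s\le n}\|\hat u_s-u(Y_s)\|^2\le\rho.\tag{2}$$
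It need not know which of its predictions are accurate. We call it *certified* if it also outputs radii $\mathrm{rad}_s$ such that, on the same event, $\|\hat u_s-u(Y_s)\|\le \mathrm{rad}_s$ for all $s$ and $\sum_s\mathrm{rad}_s^2\le\rho$. For an uncertified forecaster we put $\mathrm{rad}_s=0$.

The parameters $\beta$ and $\rho$ are known and may depend on $T$. In the upper bounds we assume $\beta\ge8L$, increasing $\beta$ if necessary.

**Concentration.** If $\xi_1,\dots,\xi_k$ are martingale differences in a Hilbert space with $\|\xi_i\|\le c$, then $\Pr[\|\sum_i\xi_i\|\ge x]\le2e^{-x^2/(2kc^2)}$ [24, Theorem 3.5]. In particular, for $c\le2$,
$$\Big\|\tfrac1k\textstyle\sum_i\xi_i\Big\|\le\sqrt{\beta/k}\quad\text{with probability at least }1-2T^{-4}.\tag{3}$$

## 3 Simple regret via a black-box reduction

Throughout this section we are given a $\beta$-learner and a $\rho$-forecaster. For a sufficiently large absolute constant $C_0$, let
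$$\Gamma=C_0\,d^{12}\,\big(\beta+\sqrt{\beta\rho}\big)\,L^4 .$$

**Theorem 1.** *Let $\Psi=8d\,\Gamma\,\big(1+(\mathrm{LP}(b)/b)^2\big)$. There is a BwK algorithm which, with probability $1-O(T^{-3})$, exceeds no budget and satisfies the following.*

*(i) $\sum_{t\le T}\Delta_t^2\le\Psi$. Consequently $\sum_t\Delta_t\le\sqrt{\Psi T}$, and for every $\varepsilon>0$ at most $\Psi/\varepsilon^2$ rounds have $\Delta_t\ge\varepsilon$.*

*(ii) If the forecaster is certified, then $\Delta_t\le\sqrt{\Psi/t}$ in every round $t$.*

### 3.1 The general result

We derive Theorem 1 from a statement about concave objectives and convex constraints, a setting introduced in [2]. Here the algorithm runs for all $T$ rounds, and no null arm is needed.

Let $f:Q\to\mathbb R$ be continuous, concave and coordinatewise nondecreasing. Let $\mathcal C\subseteq Q$ be closed, convex and upward closed in $Q$. Both are known. Assume only that some distribution $X$ has $u(X)\in\mathcal C$, and let $u^*$ maximize $f$ among all such vectors $u(X)$. The *target set* is
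$$\mathcal G=\{x\in\mathcal C: f(x)\ge f(u^*)\}.$$
It is convex and upward closed, and it is not known to the algorithm.

**Theorem 2.** *There is an algorithm such that, with probability $1-O(T^{-3})$,*
$$\sum_{t\le T}\operatorname{dist}\big(u(X_t),\mathcal G\big)^2\le\Gamma .$$
*If the forecaster is certified, then also $\operatorname{dist}(u(X_t),\mathcal G)^2\le\Gamma/t$ for every $t$.*

### 3.2 Frames and the algorithm

**Marked arms.** A *marked arm* is a pair $(a,x)$ with $x\in Q$. Its *imbalance* is $g(a,x)=u(a)-x$. All measures below are nonnegative, finitely supported measures on marked arms. We write $|\mu|$ for the mass of $\mu$, and $g(\mu)=\int g\,d\mu$. Thus $\|g(\mu)\|\le|\mu|$.

To *play* a probability measure, we draw $(a,x)$ from it and pull $a$. The observed vector minus $x$ is the *observed imbalance*. When the measure is written as a sum, we first draw a summand according to its mass, and record which one was drawn.

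A measure is *sound* if all its marks lie in $\mathcal G$. Since $\mathcal G$ is convex, every sound probability measure $X$ satisfies
$$\operatorname{dist}(u(X),\mathcal G)\le\|g(X)\|.\tag{4}$$

**Stages.** The algorithm proceeds in stages with accuracy $h=1,\frac12,\frac14,\dots$. A stage starts with a sound probability measure $Z$ such that $\|g(Z)\|\le h$. It returns such a measure for accuracy $h/2$. Initially, $Z$ is any arm marked with the top corner of $Q$. A stage uses the parameters
$$m=d+1,\qquad\lambda=5m,\qquad R=12m\lambda,\qquad\alpha=\frac h{4R},\qquad\sigma=\frac{\alpha}{\lambda\sqrt m},$$
$$n=\Big\lceil\frac{4\beta}{\sigma^2}\Big\rceil,\qquad\Lambda=\sqrt{\beta n}+\sqrt{\rho n},\qquad N=\Big\lceil R\Big(n+\frac{L\Lambda}{\sigma}\Big)\Big\rceil .$$

**Frames.** A *frame* consists of measures $\mu_1,\dots,\mu_m$ and vectors $v_1,\dots,v_m\in\mathbb R^d$ with $\sum_iv_i=0$. We think of $v_i$ as the nominal value of $g(\mu_i)$. Let $V$ be the $d\times m$ matrix with columns $v_i$, and let $V^+$ be its pseudoinverse. If $V$ has rank $d$, then for every $y\in\mathbb R^d$ the vector $p=V^+y$ satisfies
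$$\sum_ip_iv_i=y,\qquad\sum_ip_i=0.\tag{5}$$
So an imbalance $y$ can be cancelled by reweighting the $\mu_i$. The smaller $\|p\|$ is, the less reweighting is needed.

We want frames of large volume, small mass and accurate nominal values. Accordingly, we define the *cost vector* $\kappa$ and the *potential* $\Phi$ by
$$\kappa_i=|\mu_i|+\frac{\|v_i-g(\mu_i)\|}{\alpha},\qquad|\kappa|=\sum_i\kappa_i,\qquad\Phi=\tfrac12\ln\det(VV^\top)-\lambda|\kappa| .$$
Given estimates $\hat g_i$ of $g(\mu_i)$, we define $\hat\kappa$ in the same way, with $\hat g_i$ in place of $g(\mu_i)$.

**Phases.** A stage starts from the frame with all $\mu_i=0$ and $v_i=0$. It then repeats the following five steps, which form a *phase*.

**Step 1 (measure).** Play $\sum_i\mu_i+(1-\sum_i|\mu_i|)\,Z$ for $N$ rounds. Let $\hat g_i$ be $1/N$ times the total observed imbalance over the rounds in which $\mu_i$ was drawn.

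**Step 2 (normalize).** If $|\hat\kappa|>\frac14$, multiply all $\mu_i,v_i,\hat g_i$ by $1/(4|\hat\kappa|)$. Next, take a singular value decomposition of $V$ as a map from $\mathbf 1^\perp$ to $\mathbb R^d$, and raise each singular value below $\sigma$ to $\sigma$, keeping $V\mathbf 1=0$. Recompute $\hat\kappa$, and set
$$\omega=(V^+)^\top\hat\kappa,\qquad w=\omega_+/\|\omega_+\| .$$
Here $\omega_+$ is the coordinatewise positive part. If it is zero, let $w$ be any nonnegative unit vector.

For a number $U$, define $\mathrm{mark}(U)$ as follows. Maximize $f$ over $\{x\in\mathcal C:w\cdot x\le U\}$, and then raise to $d^{-1/2}$ every coordinate $j$ with $\omega_j<0$. If the set is empty, use the top corner of $Q$.

**Step 3 (explore).** Start a fresh run of the learner on input $(w,n)$, along with the forecaster. For $s=1,\dots,n$, obtain $Y_s$, $\hat u_s$ and $\mathrm{rad}_s$, and compute
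$$U_s=\frac1s\Big(\Lambda+\sum_{j\le s}w\cdot\hat u_j\Big),\qquad x_s=\mathrm{mark}(U_s),\qquad y_s=\hat u_s-x_s,\qquad p_s=V^+y_s .$$
Let $\nu_s$ be $Y_s$ marked with $x_s$.

If $\sum_{j\le s}\|p_j\|\ge N$, interrupt the run and go to Step 5 with the *batch* $(\nu_j,y_j)_{j\le s}$. Otherwise, put $\ell_s=2+\sqrt{\rho/\beta}+\|p_s\|+\mathrm{rad}_s/h$, and play
$$\frac{1}{\ell_s}\,\nu_s+\sum_i\Big(1-\frac{p_{s,i}}{\ell_s}\Big)\mu_i+(\text{remaining mass})\cdot Z\tag{6}$$
until the first summand is drawn. Give the arm and observation from that last round to the learner and the forecaster.

**Step 4 (try to finish).** This step is reached when all $n$ proposals have been played. Let $\bar u$ be the average of the $n$ observed vectors given to the learner. Put $x=\mathrm{mark}(w\cdot\bar u+\sigma)$, $y=\bar u-x$ and $p=V^+y$. Let $\nu$ be $\frac1n\sum_sY_s$ marked with $x$.

If $\|p\|\le R$, end the stage and return $\nu+\sum_i(R-p_i)\mu_i$, normalized to mass $1$. Otherwise, go to Step 5 with the one-element batch $(\nu,y)$.

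**Step 5 (grow the frame).** Let the batch be $(\nu_j,y_j)_{j\le S}$, and let $p_j=V^+y_j$. Let $k_j$ be the index of a largest coordinate of $p_j$. Put
$$W=\sum_j\|p_j\|,\qquad\tau=\frac1{16m},\qquad\eta=\frac\tau W,\qquad\bar p=\eta\sum_jp_j .$$
For each $i$, update
$$\mu_i\leftarrow(1-\bar p_i)\,\mu_i+\eta\sum_{j:\,k_j=i}\nu_j,\qquad v_i\leftarrow(1-\bar p_i)\,v_i+\eta\sum_{j:\,k_j=i}y_j .$$

This completes the description. The key choice is the direction $\omega$. Reweighting the frame to cancel $y$ changes its estimated cost by $-\hat\kappa\cdot V^+y=-\omega\cdot y$. By maximizing in direction $\omega$, the learner looks for proposals that are cheap to cancel.

All measures played are probability measures. Indeed, Step 2 ensures $\sum_i|\mu_i|\le\frac14$. In (6), the coefficients of the $\mu_i$ lie in $[0,2]$ and $1/\ell_s\le\frac12$. In Step 5 we have $\|\bar p\|\le\tau$ and $S\le W$, so the new measures are nonnegative, with total mass at most $(1+\tau)/4+\tau\le1$. By (5), the new $v_i$ sum to zero. Finally, $N\ge n$, so the learner is started only if $n\le T$.

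### 3.3 Basic analysis of a phase

The *clean event* consists of the following statements.

- **(C1)** Every run satisfies (1), (2) and, if applicable, the guarantee on radii. Also, $\|\bar u-\frac1n\sum_su(Y_s)\|\le\sqrt{\beta/n}\le\sigma/2$ in every Step 4.
- **(C2)** After every Step 1, $\big(\sum_i\|\hat g_i-g(\mu_i)\|^2\big)^{1/2}\le\sqrt{\beta/N}$.
- **(C3)** Every distribution (6) is played for at most $2L\ell_s$ rounds.

This event has probability $1-O(T^{-3})$. To see this, note that the learner receives an arm drawn from $Y_s$ and a fresh observation. Its transcript is therefore a prefix of a stand-alone run, which we may imagine to be completed. So (C1) follows from the definitions and (3). Statement (C2) is (3) in $\mathbb R^{d\times m}$. A waiting period violates (C3) with probability at most $(1-1/\ell_s)^{L\ell_s}\le T^{-4}$. We take a union bound over at most $T$ runs, $T$ measurements and $T$ waiting periods.

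Assume the clean event from now on. We prove by induction that the following invariant holds at the start of each phase:
$$Z,\mu_1,\dots,\mu_m\text{ are sound},\qquad\|g(Z)\|\le h,\qquad|\kappa|\le1.\tag{7}$$
It holds initially. Lemmas 3–7 concern a phase that starts with (7), and Lemmas 6 and 7 restore it for the next phase.

**Lemma 3.** *Step 2 does not decrease $\Phi$. After this step,*
$$\|\hat\kappa-\kappa\|\le\frac1{4m\lambda},\qquad|\kappa|\le\frac12,\qquad\|\omega\|\le\frac1{2\sigma},\qquad d\ln\sigma-\frac\lambda2\le\Phi\le0 .$$

*Proof.* Whatever the $v_i$ are, $|\hat\kappa_i-\kappa_i|\le\|\hat g_i-g(\mu_i)\|/\alpha$. Rescaling only shrinks the right-hand side. Since $N\ge4R\beta/\sigma^2$, statement (C2) implies that throughout the step
$$\|\hat\kappa-\kappa\|\le\frac{\sigma}{2\alpha\sqrt R}\le\frac1{4m\lambda}.$$
In particular, $|\hat\kappa|$ and $|\kappa|$ differ by at most $\frac1{20}$.

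Suppose the frame is rescaled by a factor $\gamma<1$. Its new total cost is at least $\frac14-\frac1{20}=\frac15$, and its old total cost was $1/\gamma$ times larger. Hence $\Phi$ changes by at least $-d\ln(1/\gamma)+\frac\lambda5(1/\gamma-1)\ge0$.

Raising one singular value from $\varsigma$ to $\sigma$ increases $\frac12\ln\det(VV^\top)$ by $\ln(\sigma/\varsigma)\ge1-\varsigma/\sigma$. It adds to $V$ a rank-one matrix whose column norms sum to at most $(\sigma-\varsigma)\sqrt m$. So it increases $\lambda|\kappa|$ by at most $\lambda(\sigma-\varsigma)\sqrt m/\alpha=1-\varsigma/\sigma$. Thus $\Phi$ does not decrease. (In the first phase of a stage, it starts at $-\infty$.)

Raising all small singular values changes $V$ by at most $\sigma\sqrt d$ in Frobenius norm. This increases $|\hat\kappa|$ by at most $\sigma\sqrt{dm}/\alpha=\sqrt d/\lambda\le\frac1{10}$. Therefore $|\hat\kappa|$ and $|\kappa|$ end up at most $\frac12$. Since $V^+$ has operator norm at most $1/\sigma$, the bound on $\omega$ follows.

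Finally, $\|v_i\|\le\kappa_i$ because $\alpha\le1$. So all singular values of $V$ lie in $[\sigma,1]$, which gives the bounds on $\Phi$. ∎

Write $w^*=\max_aw\cdot u(a)$.

**Lemma 4.** *If $U\ge w^*$, then $x=\mathrm{mark}(U)$ lies in $\mathcal G$, and*
$$\omega\cdot(z-x)\ge\|\omega_+\|\,(w\cdot z-U)\qquad\text{for all }z\in Q.$$
*Every value of $U$ used in Steps 3 and 4 is at least $w^*$. Moreover, $U_s\le w^*+2\Lambda/s$.*

*Proof.* We have $w\cdot u^*\le w^*\le U$, so $u^*$ is feasible in the definition of $\mathrm{mark}(U)$. Hence the maximizer $x'$ lies in $\mathcal G$, and so does $x\ge x'$. Each coordinate with $\omega_j<0$ contributes a nonnegative amount to $\omega\cdot(z-x)$. The other coordinates contribute $\omega_+\cdot(z-x')\ge\|\omega_+\|(w\cdot z-U)$.

The summands in (1) are nonnegative, so (1) also bounds each prefix. Together with (2) and Cauchy–Schwarz, this gives
$$\Big|\sum_{j\le s}w\cdot\hat u_j-s\,w^*\Big|\le\Lambda\qquad\text{for all }s.\tag{8}$$
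Therefore $w^*\le U_s\le w^*+2\Lambda/s$. In Step 4, (1) and (C1) give $w\cdot\bar u\ge w^*-2\sqrt{\beta/n}\ge w^*-\sigma$. ∎

In particular, all measures constructed during the phase are sound. Next we bound the imbalance in each round. Let $e_s=\|\hat u_s-u(Y_s)\|=\|y_s-g(\nu_s)\|$ be the forecast error.

**Lemma 5.** *The distribution $X$ played in Step 1 has $\|g(X)\|\le2h$. The distribution $X$ in (6) has $\|g(X)\|\le2h+e_s/\ell_s$.*

*Proof.* In Step 1, $\sum_ig(\mu_i)=\sum_i(g(\mu_i)-v_i)$ has norm at most $\alpha|\kappa|\le h$. The measure $Z$ contributes at most $h$.

For (6), identity (5) gives $y_s/\ell_s+\sum_i(1-p_{s,i}/\ell_s)\,v_i=0$. Subtracting this from $g(X)$, we get
$$\|g(X)\|\le\frac{e_s}{\ell_s}+2\sum_i\|g(\mu_i)-v_i\|+h\le\frac{e_s}{\ell_s}+\alpha+h.\qquad∎$$

### 3.4 Growth of the potential

Define the *overhead* of a batch as
$$H=S+\frac1\alpha\sum_j\|y_j-g(\nu_j)\|-\sum_j\omega\cdot y_j .$$
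Its three terms account for the mass added in Step 5, the errors added, and the reweighting of the old frame.

**Lemma 6.** *If the stage ends in Step 4, the returned measure $Z'$ satisfies $\|g(Z')\|\le h/2$. If Step 5 is reached, then $H\le3W/R$.*

*Proof.* **Case 1: the stage ends.** By (5), $y+\sum_i(R-p_i)v_i=0$, and $0\le R-p_i\le2R$. So the imbalance of the measure before normalization has norm at most
$$\|g(\nu)-y\|+2R\,\alpha|\kappa|\le\sigma/2+h/4\le h/2 .$$
Its mass is at least $1$, so normalization does not increase this norm.

**Case 2: the batch comes from Step 4.** Here $S=1$ and $W>R$. By (C1), $\|y-g(\nu)\|\le\sigma\le\alpha$. By Lemma 4 with $z=\bar u$, we have $-\omega\cdot y\le\sigma\|\omega_+\|\le1$. Hence $H\le3\le3W/R$.

**Case 3: the run is interrupted.** Here $S\le n$ and $W\ge N$. By (2), $\sum_je_j\le\sqrt{\rho n}\le\Lambda$. By Lemma 4 and (8),
$$-\sum_j\omega\cdot y_j\le\|\omega_+\|\sum_j(U_j-w\cdot\hat u_j)\le\frac1{2\sigma}\Big(\Lambda+\sum_{j\le n}\frac{2\Lambda}j\Big)\le\frac\Lambda\sigma\Big(\frac32+\ln n\Big).$$
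Since $\sigma\le\alpha$ and $\frac52+\ln n\le L$, we obtain $H\le n+L\Lambda/\sigma\le N/R\le W/R$. ∎

**Lemma 7.** *Step 5 increases $\Phi$ by at least $1/(64m^2)$, and leaves $|\kappa|\le1$.*

*Proof.* Primes denote the quantities after the update.

*Volume.* Let $\mathbf e_k$ be the standard basis vectors of $\mathbb R^m$. Since $Vp_j=y_j$, we have
$$V'=V(I+M),\qquad M=\eta\sum_j\big(p_j\mathbf e_{k_j}^\top-\operatorname{diag}(p_j)\big).$$
Note that $M\mathbf 1=0$ and $\|M\|_F\le2\tau$.

Every $p\perp\mathbf 1$ satisfies $\max_ip_i\ge\|p\|/m$. Indeed, $-p$ is the projection onto $\mathbf 1^\perp$ of the nonnegative vector $(\max_ip_i)\mathbf 1-p$, whose entries sum to $m\max_ip_i$. It follows that
$$\operatorname{tr}M=\eta\sum_j\max_ip_{j,i}\ge\tau/m .$$

Let $P$ be an $m\times d$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$, and put $A=P^\top MP$. We have $V=VPP^\top$, so $\det(VV^\top)=\det(VP)^2$, and likewise for $V'$. Also $V'P=VP(I+A)$. Further, $\|A\|_F\le2\tau\le\frac12$, and $\operatorname{tr}A=\operatorname{tr}M$ because $M\mathbf 1=0$. Since $|\operatorname{tr}A^k|\le\|A\|_F^k$ for $k\ge2$, the first term of $\Phi$ increases by
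$$\ln\det(I+A)=\sum_{k\ge1}\frac{(-1)^{k+1}}k\operatorname{tr}A^k\ge\operatorname{tr}A-\|A\|_F^2\ge\frac\tau m-4\tau^2 .$$

*Cost.* By the triangle inequality,
$$\kappa_i'\le(1-\bar p_i)\,\kappa_i+\eta\sum_{j:\,k_j=i}\Big(1+\frac{\|y_j-g(\nu_j)\|}\alpha\Big).$$
By the definition of $\omega$, we have $\bar p\cdot\hat\kappa=\eta\sum_j\omega\cdot y_j$. Summing over $i$ and applying Lemmas 3 and 6,
$$|\kappa'|-|\kappa|\le\eta H+\|\bar p\|\,\|\hat\kappa-\kappa\|\le\frac{3\tau}R+\frac\tau{4m\lambda}=\frac\tau{2m\lambda}.$$
Thus $|\kappa'|\le1$, and $\Phi'-\Phi\ge\frac\tau{2m}-4\tau^2=\frac1{64m^2}$. ∎

### 3.5 Finishing the proof of Theorem 2

**Number of phases.** If a stage gets past its first measurement, then $h^{-2}\le\sigma^{-2}\le N\le T$. So there are $O(L)$ stages. By Lemma 3, the potential after Step 2 lies in an interval of length $O(dL)$. By Lemmas 3 and 7, it grows by at least $1/(64m^2)$ from one phase to the next. Hence each stage has $O(d^3L)$ phases.

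**Length of a phase.** We have $n\le5\beta/\sigma^2$ and $h/\sigma=1200\,m^{7/2}$. Therefore
$$Nh^2=O\big(d^9L\,(\beta+\sqrt{\beta\rho})\big).\tag{9}$$
Also, $n\sqrt{\rho/\beta}\le3\Lambda/\sigma$ and $\sum_s\mathrm{rad}_s/h\le\Lambda/\sigma$. The proposals that are played have $\sum_s\|p_s\|<N$, so they satisfy
$$\sum_s\ell_s\le2n+4\Lambda/\sigma+N\le2N .$$
By (C3), a phase lasts $O(LN)$ rounds.

**Total error.** By Lemma 5 and (C3), the sum of $\|g(X_t)\|^2$ over one phase is at most
$$4h^2N+\sum_s2L\ell_s\Big(8h^2+\frac{2e_s^2}{\ell_s^2}\Big)\le O(LNh^2)+4L\sqrt{\beta\rho}.$$
The last step uses $\ell_s\ge\sqrt{\rho/\beta}$ and $\sum_se_s^2\le\rho$. There are $O(d^3L^2)$ phases in total, so (9) and (4) give the first claim.

**Every round.** For a certified forecaster, $e_s/\ell_s\le h$. So $\|g(X_t)\|\le3h$ throughout the stage with accuracy $h$. Summing the lengths of this stage and all earlier ones, each of its rounds satisfies
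$$t\le O\big(d^{12}L^3(\beta+\sqrt{\beta\rho})/h^2\big).$$
This gives the second claim. ∎

### 3.6 Hard budgets: proof of Theorem 1

Let $b'=b-2\sqrt{d\Gamma/T}$, and first suppose $b'>0$. Run the algorithm of Theorem 2 with
$$f(x)=x_0,\qquad\mathcal C=\{x\in Q:x_j\ge(1-b')/\sqrt d\ \text{ for all }j\ge1\}.$$
The null arm is feasible. We analyze the run that ignores the budgets, which agrees with the actual run until a budget is exceeded.

Put $D_t=\sqrt d\cdot\operatorname{dist}(u(X_t),\mathcal G)$. Then $r(X_t)\ge\mathrm{LP}(b')-D_t$ and $c_j(X_t)\le b'+D_t$. Theorem 2 gives $\sum_tD_t^2\le d\Gamma$. Apply (3) to the observed vectors of all $T$ rounds. With probability $1-O(T^{-3})$, the realized consumption of each resource is at most
$$b'T+\sqrt{d\Gamma T}+\sqrt{d\beta T}\le B .$$
So no budget is exceeded.

Mixing with the null arm shows that $\mathrm{LP}(b')\ge(b'/b)\,\mathrm{LP}(b)$. Therefore
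$$\Delta_t\le D_t+2\,\frac{\mathrm{LP}(b)}b\sqrt{\frac{d\Gamma}T}.$$
If $b'\le0$, we always play the null arm, and this inequality holds with $D_t=0$. Squaring it and applying Theorem 2 proves both parts. ∎

## 4 Lower bounds

We show that both terms in $\beta+\sqrt{\beta\rho}$ are necessary. The result applies to all algorithms, including those that know the family of instances and ignore the black boxes.

**Theorem 8.** *Fix integers $d\ge2$, $\beta\ge8$ and $\rho\ge0$. There are a horizon $T\le\mathrm{poly}(d,\beta,\rho)$ and a finite family of BwK instances with $d$ resources and $B=T/2$ such that:*

*(i) a single $\beta$-learner and a single certified $\rho$-forecaster work for the whole family;*

*(ii) every algorithm, on some instance in the family, has*
$$\mathbb E\sum_t\Delta_t\ge\Omega\Big(\sqrt{T\,(d\beta+\sqrt{\beta\rho})}\Big),\qquad\text{and hence}\qquad\mathbb E\sum_t\Delta_t^2\ge\Omega\big(d\beta+\sqrt{\beta\rho}\big).$$

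The second inequality follows from the first by Cauchy–Schwarz. We give one construction for each term, and use the one whose term is larger.

### 4.1 Chains

A *chain* of length $n$ has $n$ layers of $K$ arms each. One arm in each layer is a *node*. There is also a final layer of $K$ arms, one of which is the *prize*. The first node is known. The other nodes and the prize are placed independently and uniformly within their layers.

Pulling a node reveals the next node as auxiliary feedback, and pulling node $n$ reveals the prize. All other arms in the layers behave like the null arm. Outcomes are deterministic. (To avoid auxiliary feedback, encode the revealed name in the magnitude of a small symmetric perturbation of the node's reward.)

The prize has reward $\frac12+\varepsilon$ and consumes $\frac12$ of each resource. In both constructions $\mathrm{LP}(\frac12)=\frac12+\varepsilon$, which is attained by always pulling the prize.

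We analyze a *masked* process, in which the nodes and the prize behave like the null arm until they are revealed. Rewards $r(X_t)$ are computed accordingly. In this process, unrevealed positions are uniform given the history. So the expected mass that $X_t$ places on them is at most $1/K$. The real and masked processes can be coupled until such an arm is pulled, which has probability at most $T/K$. Their values of $\mathbb E\sum_t\Delta_t$ thus differ by at most $2T^2/K$. We take $K$ large enough that this is negligible.

### 4.2 The term $\sqrt{\beta\rho}$

We may assume $\rho\ge\beta$. Put $n=\rho$, $\varepsilon=\frac14\sqrt{\beta/\rho}$ and $T=\lceil n/\varepsilon\rceil$. There is one chain. Arms other than the prize use only resource 1, and we describe them by (reward, consumption) pairs. Each node is $(\frac14,\frac14)$ or $(\frac34,\frac34)$, independently and with equal probability. There is also a known arm $(\frac34,\frac34)$.

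**The black boxes.** Let $\zeta=(w_0-w_1)/\sqrt d$. Measured relative to the null arm, the $w$-value of an arm $(z,z)$ is $\zeta z$. The value of the prize is known and is at most $\zeta/2+\varepsilon$.

If $|\zeta|\ge4\varepsilon$, then the known arm or the null arm is optimal, and the learner plays it. Otherwise each node is within $3\varepsilon$ of optimal. The learner then walks down the chain, and afterwards plays the best of the prize, the known arm and the null arm. Its regret after $n'$ steps is at most $3\varepsilon\min(n,n')\le\sqrt{\beta n'}$. The forecaster reports radius $1$ in the at most $n$ steps spent in the chain, and is exact in all other steps.

**The lower bound.** Let $z_t=\frac12+\varepsilon-r(X_t)$, and let $\pi$ be the probability that the prize is revealed. Every arm other than the prize has reward equal to its consumption, and total consumption is at most $T/2+1$. Therefore
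$$\sum_t\mathbb E\,z_t\ge\varepsilon T(1-\pi)-1\ge n(1-\pi)-1 .$$

Let $\theta_t$ be the mass that $X_t$ puts on the node that is revealed but not yet pulled, if there is one. Then $\sum_t\mathbb E\,\theta_t$ is the expected number of distinct nodes pulled, which is at least $\pi n$. The type of this node is independent of the history. So, given the history and $X_t$, the variable $z_t$ takes two equally likely values at distance $\theta_t/2$. Hence $\mathbb E|z_t|\ge\mathbb E\,\theta_t/4$, and
$$\sum_t\mathbb E\,\Delta_t=\frac12\sum_t\mathbb E\big[z_t+|z_t|\big]\ge\frac12\Big(n(1-\pi)-1+\frac{\pi n}4\Big)\ge\frac n{16}.$$
Since $T\sqrt{\beta\rho}=4\varepsilon nT\le8n^2$, this is the claimed bound.

For constant $\beta$ we have $n=\Theta(T^{2/3})$. So a learner alone does not suffice even for $\sum_t\Delta_t=\tilde O(\sqrt T)$.

### 4.3 The term $d\beta$

Put $k=d-1$, $\varepsilon=1/(4k)$, $n=16k^2\beta$ and $T=nk/2$. There are $k$ chains of length $n$, all leading to the same prize. A node of chain $i$ has reward $\frac12$ and consumes
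$$\tfrac12+\tfrac12\big(\mathbf 1\{i=j\}-\tfrac1k\big)$$
of each resource $j\le k$.

**The black boxes.** The learner picks a resource $i$ with the smallest weight $w_i$. The nodes of chain $i$ are then the best among all nodes, and their $w$-value is at least that of the prize minus $\varepsilon$. If the null arm or the first node of this chain is optimal, the learner plays it. Otherwise it walks down chain $i$ and then plays the prize. Its regret after $n'$ steps is at most $\varepsilon\min(n,n')\le\sqrt{\beta n'}$. All its proposals have known means, so the forecaster is exact.

**The lower bound.** Consider the total shortfall $\sum_t(\frac12+\varepsilon-r(a_t))$, whose expectation is at most $\mathbb E\sum_t\Delta_t$. If the prize is never revealed, the shortfall is at least $\varepsilon T=n/8$.

Otherwise, the nodes of some chain $i$ are pulled at least $n$ times. Let $T'$ be the total number of pulls of nodes and the prize. The consumption of resource $i$ is at least
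$$\frac{T'}2-\frac T{2k}+\frac n2=\frac{T'}2+\frac n4,$$
and at most $T/2+1$. So at least $n/2-2$ rounds have zero reward, and the shortfall is at least $n/4-1\ge n/8$.

Since $Tk\beta=n^2/32$, this completes the proof of Theorem 8. ∎

## 5 Applications

In this section $d$ is a constant and $B=\Omega(T)$. The notation $\tilde O$ hides powers of $\log T$, and all bounds hold with probability $1-O(T^{-3})$.

### 5.1 Guarantees in every round

The premise of [26] is as follows. There are estimates of $r(a)$ and $c_j(a)$ with a common radius $\mathrm{Rad}_t(a)$, which we take to be valid for all arms and rounds with probability $1-T^{-4}$. For every algorithm and every set $\mathcal S$ of rounds, they satisfy $\sum_{t\in\mathcal S}\mathrm{Rad}_t(a_t)\le\sqrt{\beta_0|\mathcal S|}$, where $\beta_0\ge1$.

**Corollary 9.** *(a) Under this premise, one can achieve $\Delta_t=\tilde O(\sqrt{\beta_0/t})$ for all $t$.*

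*(b) Given a $\beta$-learner that makes at most $J$ distinct proposals per run, one can achieve $\Delta_t^2=\tilde O\big((\beta+\sqrt{\beta J})/t\big)$ for all $t$.*

*Proof.* (a) Use the estimates, clipped to $Q$, as forecasts $\hat u(a)$. The $i$-th largest radius in a run is at most $\sqrt{\beta_0/i}$. So this forecaster is certified, with $\rho=\beta_0(1+\ln T)$. The learner that maximizes $w\cdot\hat u(a)+\mathrm{Rad}(a)$ has regret at most twice the sum of the radii. Hence $\beta=4\beta_0$ suffices.

(b) Forecast the average of the $i$ earlier observed vectors for the same proposal, with radius $\min(1,\sqrt{4L/i})$. For $i=0$, forecast any point of $Q$ with radius $1$. These radii are valid by the concentration bound in Section 2 and a union bound over $T^2$ pairs. Their squares sum to $O(JL^2)$. In both parts, apply Theorem 1(ii). ∎

### 5.2 General model classes

Suppose we know a finite set $\mathcal F$ of maps from arms to $Q$, one of which is within $1/T$ of $u(\cdot)$ on every arm. Exponential weights is then a forecaster with $\rho=O(\log|\mathcal F|+\log T)$; see Appendix A.

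**Corollary 10.** *Given $\mathcal F$ and a $\beta$-learner, one can achieve $\sum_t\Delta_t^2=\tilde O\big(\beta+\sqrt{\beta\log|\mathcal F|}\big)$. The same bound holds in the setting of Theorem 2.*

Only the means need to be modelled, and the auxiliary feedback is arbitrary. In particular, the corollary covers episodic reinforcement learning with constraints, where arms are policies and the feedback is the trajectory.

In the setting of Theorem 2, a learner is also necessary. Take $f(x)=w\cdot x$ and $\mathcal C=Q$. By Cauchy–Schwarz, an algorithm with $\sum_t\operatorname{dist}(u(X_t),\mathcal G)^2\le\Gamma'$ has regret at most $\sqrt{\Gamma'n}$ after $n$ rounds. Thus, when $\log|\mathcal F|=\tilde O(\beta)$, the per-round constrained problem and the cumulative unconstrained problem have the same complexity up to logarithms.

### 5.3 Convex bandits with knapsacks

Let the arms be the unit ball in $\mathbb R^k$. Suppose the mean reward is a minimum of $q$ unknown affine functions, and each mean consumption is a maximum of $q$ such functions. All coefficients lie in $[-1,1]$.

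**Corollary 11.** *In this model, one can ensure that for all $\varepsilon>0$, at most $\sqrt q\cdot\mathrm{poly}(k,\log T)/\varepsilon^2$ rounds have $\Delta_t\ge\varepsilon$. In contrast, for $q\ge2$, every confidence-sum bound has $\beta_0\ge\frac1{16}\min(T,e^{\Omega(k)})$.*

*Proof.* For $w\ge0$, the function $w\cdot u(\cdot)$ is concave. For bounded concave rewards with noisy bandit feedback, there is an algorithm with regret $k^{3.5}\sqrt n\,\mathrm{polylog}(n,k,1/\delta)$ with probability $1-\delta$ [14]. So $\beta=\mathrm{poly}(k,\log T)$. Discretizing the coefficients gives $\log|\mathcal F|=O(qk\log(kT))$. Now apply Corollary 10.

For the second claim, take $T'=\min(T,e^{\Omega(k)})$ unit vectors $a_1,\dots,a_{T'}$ with pairwise inner products at most $\frac12$. Pull them in order, with zero rewards and deterministic consumption $c(a)=(\theta\cdot a-\frac12)_+$. The instances $\theta=0$ and $\theta=a_t$ produce the same history before round $t$, but their values of $c(a_t)$ differ by $\frac12$. Hence, under $\theta=0$, we have $\mathrm{Rad}_t(a_t)\ge\frac14$ in all $T'$ rounds. This forces $\beta_0\ge T'/16$. ∎

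### 5.4 Computational issues

The reduction never enumerates the arms. It makes $O(T)$ calls to the black boxes, and it plays only mixtures of the initial arm and the learner's proposals. Apart from sampling these proposals, its work consists of linear algebra in dimension $d$, maintaining mixture weights, and computing marks.

A mark is the solution of a $d$-dimensional convex program. For BwK, the maximization amounts to solving one linear inequality for the reward coordinate. So the overhead is $\mathrm{poly}(d,T)$, counting real arithmetic and singular value decompositions as exact. The whole algorithm is efficient whenever the two black boxes are. The forecaster of Section 5.2 is not efficient in general.

## 6 Discussion: significance and novelty

Sankararaman and Slivkins identified confidence sums as the structure that carries guarantees from bandits to BwK. For simple regret, our results show that much less is needed. It suffices to solve the unconstrained problem and to predict one's own outcomes accurately on average. For fixed $d$ and linear budgets, Theorems 1 and 8 determine the price of these two ingredients up to logarithms, for both $\sum_t\Delta_t$ and $\sum_t\Delta_t^2$.

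The main new device is the frame. It cancels the learner's imbalance within each round, it allows its own components to be measured without creating imbalance, and it determines the resource prices given to the learner. The marks allow the algorithm to aim at an unknown target set. This is why Theorem 2 needs neither the optimal value nor a strictly feasible point.

The results have three limitations. First, Theorem 1 scales as $d^{13}$, which we have not tried to optimize, while our lower bound is linear in $d$. When confidence sums are small and $d$ is large, the bound of [26] remains better. Second, the algorithm needs upper bounds on $\beta$ and $\rho$. Third, as in [26], fair shares hold in expectation over the draw of the arm. This last restriction is inherent, since the optimal solution of BwK generally mixes arms with different rewards.

## Appendix A. The standard forecaster for Section 5.2

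This argument is well known (see, e.g., [6]), and we include it for completeness. We let the learner draw its own arm from each proposal, so that proposals are single arms $a_s$. By (3), this changes $\beta$ and the failure probability only by constant factors.

Let $o_s$ be the observed vector in step $s$. The loss $x\mapsto\|x-o_s\|^2$ is $\frac12$-exp-concave on $Q$, because $Q$ has diameter $1$. For such losses, the exponentially weighted average of the predictions $F(a_s)$, $F\in\mathcal F$, has total loss at most $2\ln|\mathcal F|$ above that of the best $F$ [5, Section 3.3]. The best $F$ has total loss at most $2$ above that of $u(\cdot)$.

Put $\delta_s=\hat u_s-u(a_s)$ and $\xi_s=o_s-u(a_s)$. Expanding the squares gives
$$\sum_s\|\delta_s\|^2\le2\ln|\mathcal F|+2+2\sum_s\delta_s\cdot\xi_s .$$
Given the past and $a_s$, the variable $\delta_s\cdot\xi_s$ has mean zero and lies in an interval of length at most $\|\delta_s\|$. By Hoeffding's lemma [10], the process $\exp\big(\sum_s(2\delta_s\cdot\xi_s-\|\delta_s\|^2/2)\big)$ is a supermartingale. So, with probability at least $1-T^{-4}$,
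$$2\sum_s\delta_s\cdot\xi_s\le\frac12\sum_s\|\delta_s\|^2+L .$$
Hence (2) holds with $\rho=4\ln|\mathcal F|+2L+4$. ∎
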